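# Linear Attention-Logit Growth of Muon in Exact Arithmetic: A Law and a Threshold for Wide Layers with Noisy Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Muon, the maximum attention logit of a language model grows approximately linearly even in high precision, whereas the existing retrieval-model analysis predicts logarithmic growth. We prove that minibatch noise produces a linear law. Our model is one attention layer with one query per prompt, Gaussian token noise, and a bounded, smooth, nondegenerate downstream loss. The width $d$ and batch size $B$ grow proportionally, and the number and size of the heads are fixed. Write $\vartheta=\varsigma\sqrt{B/d}$, where $\varsigma$ measures the signal in the loss, and suppose that $\vartheta$ and the learning rate $\eta$ are small relative to the initial weights.

First, for every such task, if $\eta\gtrsim\vartheta$, then Muon with exact orthogonalization and momentum $\beta$ makes the logits of every head grow linearly for $d^{1/10}$ steps with high probability. The query and key Gram matrices gain $\eta^2(1+\beta)/(1-\beta)$ per step, up to a relative error $O(\vartheta/\eta+n^{-1/2})$ after $n$ steps. Second, for symmetric single-head tasks and initializations, in the limit $d\to\infty$, this slope is asymptotically exact once the initial logit scale exceeds a barrier of order $\vartheta/\eta$. If also $\eta\ll\sqrt{B/d}$, the loss never rises appreciably. Finally, in the same limit and for $\vartheta\le1$, momentum-free Muon stays bounded below the barrier on an explicit task. Both thresholds are therefore sharp up to constants.

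## 1 Introduction

Muon [2] is used in large-scale pretraining, where its attention logits can grow enough to require clipping [3]. Ruan et al. [1] separate this growth into two parts. The *excess* part appears only with low-precision FlashAttention, and they trace it to persistent rank-one gradient errors. The *intrinsic* part is present at every precision they test, is approximately linear in the step count, and reaches logits of order $10^3$.

The intrinsic part remains after the attention kernel is repaired, and their theory does not account for it. In their retrieval model, exact gradients give logits of order at most $\log n$. We ask three questions:

1. *Can exact, unbiased gradients make Muon's logits grow linearly, and at what rate?*
2. *Can this happen at small learning rates, without harming the loss?*
3. *Which combinations of learning rate, batch size and width prevent it?*

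We work with a wide attention layer whose tokens carry Gaussian noise and whose downstream loss is bounded, smooth and nondegenerate. Throughout, $\eta$ and the signal level $\vartheta=\varsigma\sqrt{B/d}$ of a minibatch are small relative to the initial weights, except in Theorem 3.

For the first question, we identify an imbalance caused by softmax saturation. When the weights have size $\rho$, only a fraction of order $\rho^{-2}$ of the prompts have nearly tied top scores. These prompts keep the gradient noise at order one, but the mean gradient decays as $\rho^{-1}$. Muon converts the noise into a fixed gain in every direction of the head space. For every task in our model, this gain wins when $\eta\gtrsim\vartheta$ (Theorem 1). The theorem allows several heads, rotary embeddings and momentum, and uses exact orthogonalization.

For the second question, we show that the part of the mean gradient that changes the overall scale is smaller by another factor $\rho^{-2}$. For a symmetric single head in the wide limit, this is the only part that matters. Linear growth then holds at arbitrarily small learning rates, provided that $\eta\rho^2\gtrsim\vartheta$ initially. For $\eta\ll\sqrt{B/d}$, the loss stays below its initial value plus any prescribed tolerance (Theorem 2). This covers a noisy version of the retrieval task of [1].

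For the third question, we exhibit a task whose optimal attention is uniform. In the wide limit, with $\vartheta\le1$ and no momentum, its logits stay bounded if initially $\eta\rho^2\lesssim\vartheta$ (Theorem 4). They diverge linearly if $\eta\rho^2\gtrsim\vartheta$. Up to constants, the boundary is
$$
\eta\times(\text{logit scale})\;\asymp\;\varsigma\sqrt{B/d}.
$$

Related work is discussed in Appendix A.

## 2 Preliminaries

**The attention layer** has $J$ heads of dimension $d_h\ge2$, and $D=Jd_h$. A prompt consists of a query token $x_0$ and context tokens $x_1,\dots,x_T\in\mathbb R^d$, with $T\ge2$. The trainable parameters are $W=(W_Q,W_K)$, with $W_Q,W_K\in\mathbb R^{D\times d}$. Split $q=W_Qx_0$ and $k_j=W_Kx_j$ into heads. The logits, scores and attention weights are
$$
L_j^h=(q^h)^\top R_jk_j^h,\qquad s^h=\tau L^h,\qquad P^h=\operatorname{softmax}(s^h).
$$
Here $\tau>0$, and the $R_j$ are fixed orthogonal matrices, which covers RoPE and NoPE. For a probe set of fresh prompts, $\mathrm{Logit}^h_{\max}$ is the largest logit of head $h$.

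**A task** is a joint law of content vectors $\xi=(\xi_0,\dots,\xi_T)$, with $\xi_j\in\mathbb R^p$, and a random loss function $\varphi(P^1,\dots,P^J)$. The function $\varphi$ includes the values, the label and everything downstream of the attention weights. The population loss is $F(W)=\mathbb E\varphi(P)$.

**Assumption 1** (Noisy tokens). *The tokens are $x_j=\Phi\xi_j+\zeta_j$, where $\Phi$ embeds $\mathbb R^p$ as the first $p$ coordinates and $|\xi_j|\le b$. The $\zeta_j\sim N(0,I_d)$ are independent of each other and of $(\xi,\varphi)$.*

The noise stands for variation in the token representations that the task does not use.

**Assumption 2** (Bounded, nondegenerate loss). *The function $\varphi$ is $C^1$, with $|\varphi|\le1$ and $|\nabla\varphi|\le1$. For some $c_\varphi>0$, every head $h$ and every $P$,*
$$
\mathbb E\big(\partial\varphi/\partial P^h_1-\partial\varphi/\partial P^h_2\big)^2\ge c_\varphi .
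$$

The unit bounds are a normalization, since Muon is invariant to rescaling the loss. The last condition says that moving attention between two keys matters for some prompts. We assume no convexity.

**The signal level** is defined through $\bar\varphi=\mathbb E[\varphi\mid\xi]$. Let $\varsigma\le1$ be the essential supremum of $\sup_P|\nabla\bar\varphi(P)|$. We use batch size $B=\lceil\nu d\rceil$ for a fixed $\nu>0$, and set $\vartheta=\varsigma\sqrt\nu$.

**Gradients.** The derivatives of the loss with respect to $s^h_j$, $q$ and $k_j$ are
$$
\delta_j^h=P_j^h\Big(\frac{\partial\varphi}{\partial P_j^h}-\sum_lP_l^h\frac{\partial\varphi}{\partial P_l^h}\Big),\qquad
g_0^h=\tau\sum_j\delta_j^hR_jk_j^h,\qquad g_j^h=\tau\delta_j^hR_j^\top q^h .
$$
Put $I_Q=\{0\}$ and $I_K=\{1,\dots,T\}$. For $A\in\{Q,K\}$, the gradient on one prompt is $\sum_{j\in I_A}g_jx_j^\top$. Its mean is $\bar G_A=\nabla_AF$. Define
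$$
S_A=W_AW_A^\top,\qquad m_A=W_A\Phi,\qquad \Sigma_A=\sum_{j\in I_A}\mathbb E\,g_jg_j^\top,\qquad v=\mathbb E\sum_{h,j}\delta_j^hs_j^h .
$$
The *radial force* $v$ equals $\operatorname{tr}(W_A\bar G_A^\top)$ for either choice of $A$.

**Muon** receives the exact average gradient $G_{A,n}$ of $B$ fresh prompts. With $\beta\in[0,1)$ and $M_{A,-1}=0$, it computes
$$
M_{A,n}=\beta M_{A,n-1}+(1-\beta)G_{A,n},\qquad H_{A,n}=(M_{A,n}M_{A,n}^\top)^{1/2},\qquad W_{A,n+1}=W_{A,n}-\eta H_{A,n}^{-1}M_{A,n}.
$$
A pseudoinverse is used if necessary. All heads are orthogonalized jointly and, as in [1], there is no weight decay. We initialize with $S_{A,0}=u_0^2I$, where $u_0\ge1$, and with any $m_{A,0}$ independent of $d$. Set
$$
\lambda=\frac{1+\beta}{1-\beta}.
$$

**Notation.** The operator norm is $\|\cdot\|$. Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $J,d_h,T,p,\tau,b,c_\varphi,\beta$ and the constant $\kappa$ defined next. We call $W$ *regular at scales $(\rho_Q,\rho_K)$* if
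$$
\kappa^{-1}\rho_A^2I\preceq S_A\preceq\kappa\rho_A^2I\qquad\text{for both }A .
$$
We say "at scale $\rho$" when the two scales agree. A constant $C'$ may depend on everything except $d$ and $n$. Assumptions 1 and 2 hold throughout.

## 3 Analyses of the Forces on the Logit Scale

### 3.1 Saturation Weakens the Signal but Not the Noise

Let $f(W)$ be the population loss when each head attends only to its top key. Write $\bar Q=K$ and $\bar K=Q$.

**Lemma 1** (Saturation estimates). *Let $W$ be regular at scales $(\rho_Q,\rho_K)$, and put $r=\rho_Q\rho_K$.*

*(a) Every eigenvalue of $\Sigma_A$ is $\asymp\rho_{\bar A}^2/(1+r)$.*

*(b) $\|\bar G_A\|\le C\varsigma\rho_{\bar A}/(1+r)$ and $|v|\le C\varsigma/(1+r)$.*

*(c) If $W'$ is regular at the same scales and $\|W'_A-W_A\|\le\varepsilon\rho_A$ for both $A$, then $\|\Sigma_A(W')-\Sigma_A(W)\|\le C\varepsilon\rho_{\bar A}^2/(1+r)$.*

*(d) On $N\ge2$ fresh prompts, with probability at least $1-C/N$, every head satisfies $r\le\mathrm{Logit}^h_{\max}\le Cr\log N$.*

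*(e) If $\rho_Q=\rho_K=\rho\ge1$, then in the Frobenius geometry $\|\nabla f\|\le C/\rho$, $\|\nabla^2f\|\le C/\rho^2$, $|F-f|\le C/\rho^2$ and $\|\nabla F-\nabla f\|\le C/\rho^3$.*

At a common scale $\rho\ge1$, the logits are thus of order $\rho^2$, and
$$
\Sigma_A\asymp I,\qquad \|\bar G_A\|\le C\varsigma/\rho,\qquad |v|\le C\varsigma/\rho^2. \tag{1}
$$

### 3.2 Each Minibatch Pushes in New Directions

Let $N_{A,t}=G_{A,t}-\bar G_{A,t}$. Suppressing $A$, call a trajectory *$\epsilon$-orthogonal up to step $n$* if, for all $t\le n$,
$$
\|N_tN_t^\top-\Sigma_t/\nu\|\le\epsilon,\qquad \|N_tY^\top\|\le\epsilon\quad\text{for }Y\in\{\Phi^\top\}\cup\{W_s,\bar G_s:s\le t\}\cup\{N_s:s<t\}.
$$

The *limiting trajectory* realizes $\epsilon=0$. Its matrices have $p$ content columns followed by blocks of $D$ columns, indexed by $-1,0,1,\dots$. It starts from
$$
W_{A,0}=\big[m_{A,0},\ (u_0^2I-m_{A,0}m_{A,0}^\top)^{1/2},\ 0,\dots\big].
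$$
It then runs Muon with $N_{A,t}$ equal to $(\Sigma_{A,t}/\nu)^{1/2}$ in block $t$ and zero elsewhere.

**Lemma 2** (Fresh noise). *As $d\to\infty$:*

*(a) With probability tending to one, Muon is $d^{-1/8}$-orthogonal up to step $d^{1/10}$.*

*(b) The limiting trajectory has $S_{A,n}\succ0$ for all $n$. For each fixed $n$, the quantities $m_{A,n}$, $S_{A,n}$ and $F(W_n)$ converge in probability to their values on it.*

### 3.3 A Balance Law for the Gram Matrices

Suppress $A$ again, and let $\bar Z_n=(1-\beta)\sum_{j=0}^n\beta^jW_{n-j}G_{n-j}^\top$.

**Proposition 1** (Balance law). *Suppose a trajectory is $\epsilon$-orthogonal up to step $n$, with $\nu\epsilon\le c$. Suppose $W_t$ is regular at a scale $\rho_t\ge\max(1,\eta,\vartheta)$ for each $t\le n$. Put $\varepsilon_n=(\eta+\vartheta)/\rho_n+\nu\epsilon$. Then*
$$
S_{n+1}-S_n=\lambda_n\eta^2I-\eta\big(\bar Z_nH_n^{-1}+H_n^{-1}\bar Z_n^\top\big)+O(\eta^2\varepsilon_n), \tag{2}
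$$
*where $1\le\lambda_n\le\lambda$ and $\lambda-\lambda_n\le C\beta^n$. Moreover,*
$$
\sqrt\nu H_n\asymp I,\qquad \|\bar Z_n\|\le C\varsigma+\epsilon,\qquad |\operatorname{tr}\bar Z_n|\le C\varsigma/\rho_n^2+D\epsilon. \tag{3}
$$

The first term of (2) is the gain from noise. The second is the response of the task. For $\epsilon=0$, it has size $O(\eta\vartheta)$, and its $H_n$-weighted average is only $O(\eta\vartheta/\rho_n^2)$. These two bounds lead to our two thresholds.

## 4 Theoretical Analyses of Intrinsic Logit Growth

In Theorems 1 and 2, let $\rho_n^2=u_0^2+\eta^2n$ and $\kappa=2\lambda$. The first result needs no further structure in the task.

**Theorem 1** (Arbitrary tasks). *There are constants $c_1,C_1>0$ with the following property. If $C_1\vartheta\le\eta\le c_1u_0$, then with probability tending to one as $d\to\infty$, the following hold for all $n\le d^{1/10}$ and both $A$.*

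(i) ***Linear law.*** *$W_n$ is regular at scale $\rho_n$, and*
$$
\big\|S_{A,n}-(u_0^2+\lambda\eta^2n)I\big\|\le C\big(\eta\vartheta n+\eta^2\sqrt n\big).
$$

(ii) ***Maximum logit.*** *For each such $n$, on $N\ge2$ fresh prompts and with conditional probability at least $1-C/N$, every head satisfies*
$$
u_0^2+\eta^2n\le\mathrm{Logit}^h_{\max}\le C(u_0^2+\eta^2n)\log N .
$$

(iii) ***Dilution of content.*** *$\|m_{A,n}-m_{A,0}\|\le C\vartheta\sqrt n+\eta$.*

*If $\beta=0$, the task may change at every step and depend on the past, provided that Assumptions 1 and 2 and the bound $\varsigma$ hold uniformly.*

The leading slope depends on neither the task nor the batch size. Part (iii) shows the cost of this regime: at late steps, the content is only an $O(\vartheta/\eta)$ fraction of the weights. To reach smaller learning rates, we add symmetry.

**Assumption 3** (Symmetric head). *There is one head. A group acts orthogonally on $\mathbb R^p$ through representations $O_Q,O_K$, and orthogonally and irreducibly on $\mathbb R^{d_h}$ through a representation $U$ commuting with every $R_j$. For each group element, $(O_Q\xi_0,O_K\xi_1,\dots,O_K\xi_T,\varphi)$ has the same law as $(\xi,\varphi)$, and $Um_{A,0}=m_{A,0}O_A$.*

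An example is the retrieval task of [1] with $d_h+1$ token types, its task-aligned initialization, and Gaussian noise added to the embeddings. The group permutes the types. Assumption 2 holds after rescaling the loss, because with positive probability key 1 matches the query and key 2 does not.

**Theorem 2** (Symmetric heads). *There are constants $c_2,C_2>0$ with the following property. Under Assumption 3, suppose $\eta+\vartheta\le c_2u_0$ and $\eta u_0^2\ge C_2\vartheta$. Then the limiting trajectory satisfies:*

(i) ***Exact slope.*** *$S_{A,n}=\sigma_{A,n}I$, the state $W_n$ is regular at scale $\rho_n$, and $\sigma_{A,n+1}-\sigma_{A,n}\ge\eta^2/2$ for every $n$. As $n\to\infty$,*
$$
\sigma_{A,n}=\frac{1+\beta}{1-\beta}\,\eta^2n+O_{\eta,\vartheta,u_0}(\sqrt n).
$$

(ii) ***Growth without loss of performance.*** *For each $\alpha>0$ there is $c_\alpha>0$ such that $\eta\le c_\alpha\sqrt\nu$ implies $\sup_nF(W_n)\le F(W_0)+\alpha$. The constant depends only on $\alpha$, the model, the task, $\beta$ and $m_{A,0}/u_0$.*

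(iii) ***Newton–Schulz.*** *Both statements hold for Muon's five-step Newton–Schulz map with zero stabilizer, with $\eta$ replaced throughout by $\psi_5(d_h^{-1/2})\eta$. Here $\psi_5$ is the fifth iterate of $t\mapsto3.4445t-4.7750t^3+2.0315t^5$.*

Thus, for $\sqrt\nu/u_0^2\ll\eta\ll\sqrt\nu$, the logits diverge linearly while the loss gives no warning. This holds even when the population loss is minimized at finite logits.

Without symmetry, we have a conditional result at every learning rate.

**Theorem 3** (Rigidity of the exponent). *For any task and any $\eta,\nu>0$, suppose that on the limiting trajectory the eigenvalues of $S_{Q,n}$ and $S_{K,n}$ all tend to infinity with bounded ratios. Then $\|S_{A,n}\|=O(n)$. If also $H_{A,n}/\operatorname{tr}H_{A,n}\to\hat H_A$, then*
$$
\operatorname{tr}(\hat H_AS_{A,n})/n\to\lambda\eta^2 .
$$

In particular, exact gradients cannot make a well-conditioned layer in this model grow quadratically. The proofs are in Appendix B.

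## 5 Preventing the Intrinsic Growth

We now show that the thresholds have the right order. Take one head, no content, $R_j=I$, and
$$
\varphi(P)=\tfrac\varsigma2|P|^2+\tfrac12\chi P_1,\qquad 0<\varsigma\le\tfrac12, \tag{4}
$$
where $\chi$ is a uniform random sign. This is a squared loss with a noisy target. It satisfies Assumption 2 with $c_\varphi=1/4$, and Assumption 3 with the full orthogonal group. Its population loss is minimized by uniform attention.

**Theorem 4** (Confinement below the barrier). *There is $c_3>0$ such that, for the task (4) with $\beta=0$, $\vartheta\le1$ and $\eta u_0^2\le c_3\vartheta$, the limiting trajectory satisfies $S_{A,n}\preceq2u_0^2I$ for every $n$.*

Hence the barrier in Theorem 2 is sharp up to a constant. Taking $u_0=1$ shows the same for the condition $\eta\gtrsim\vartheta$ in Theorem 1.

A larger batch therefore raises the barrier but does not change the slope above it. A smaller learning rate raises the barrier and lowers the slope quadratically. To keep a fixed logit scale below the barrier as the width grows, $\eta$ must scale at most as $\sqrt{B/d}$.

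## 6 Conclusion

In a wide attention layer with noisy tokens, exact minibatch gradients suffice for linear logit growth under Muon. Saturation weakens the mean gradient, while the noise continues to add a fixed amount to the query and key Gram matrices. We determined this amount and, up to constants, the threshold at which it dominates.

The results have limits. The dimension $D$ is fixed as $d$ grows, the downstream loss does not read the token noise, and the constants are not optimized. For asymmetric tasks below the threshold of Theorem 1, we prove only the conditional Theorem 3. We do not claim that the mechanism is exclusive to Muon, and we have not tested whether the runs in [1] lie in the regimes proved here. The dependence of the slope on $\eta$ and $\beta$, and its independence of $B$, provide such a test.

## A Related Work

**Attention-logit growth** has been documented in large models [3, 4] and in small models at high learning rates [5]. Numerical causes are studied in [1, 6, 7, 8]. The closest work is [1], which identifies the linear intrinsic trajectory empirically and proves a logarithmic bound for noiseless population gradients. Our results address the gap between those two findings.

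**Norm growth under scale invariance** is well known. A gradient orthogonal to the weights adds its squared step length to their squared norm [9, 11], and the momentum factor $(1+\beta)/(1-\beta)$ appears in [10]. Li [12] compares Muon and SGD under scale invariance. We use the same accounting. Softmax attention is not scale invariant, however, and an orthogonalized gradient need not be orthogonal to the weights even when the gradient is. Lemma 1 and Proposition 1 control both effects, and these corrections determine the thresholds.

**High-dimensional training dynamics** are commonly described by a few summary statistics with a noise correction [15, 16]. Lemma 2 follows this approach. Muon under gradient noise is analyzed in [13, 14]. The idea that near ties give power-law corrections to a saturated softmax also appears in [17], in the study of loss scaling.

## B Proofs of the Theorems

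### B.1 Proof of Theorem 1

We first show that regularity propagates, and then sum the balance law. Work on the event of Lemma 2(a), with $\epsilon=d^{-1/8}$. Take $C_1\ge1$ and $c_1\le1$.

**Step 1. Close an induction on regularity.** Suppose $W_t$ is regular at scale $\rho_t$ for $t\le n$, as it is for $t=0$. Since $\vartheta\le\eta$, equations (2) and (3) give
$$
\|S_{A,t+1}-S_{A,t}-\lambda_t\eta^2I\|\le C\big(\eta^3/\rho_t+\eta\vartheta\big)+C'\epsilon\qquad(t\le n). \tag{5}
$$
For small $c_1$, large $C_1$ and large $d$, the right side is at most $\eta^2/2$. Therefore
$$
\big(u_0^2+\tfrac12\eta^2(n+1)\big)I\preceq S_{A,n+1}\preceq\big(u_0^2+2\lambda\eta^2(n+1)\big)I,
$$
so $W_{n+1}$ is regular at scale $\rho_{n+1}$.

**Step 2. Sum the increments.** We have
$$
\sum_{t<n}\rho_t^{-1}\le3\sqrt n/\eta,\qquad \sum_t(\lambda-\lambda_t)\le C,\qquad n\epsilon\le d^{-1/40}.
$$
Summing (5) proves (i), and Lemma 1(d) gives (ii). By (1) and $\epsilon$-orthogonality, $\|M_{A,t}\Phi\|\le C\varsigma/\rho_t+\epsilon$. Hence
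$$
\|m_{A,t+1}-m_{A,t}\|\le C\eta\vartheta/\rho_t+C'\epsilon,
$$
and summation proves (iii).

**Step 3. Allow changing tasks.** If $\beta=0$, the sum in the exact identity (8) below is empty, so no comparison between different steps is needed. The bounds (3) use only the current task. The proof of Lemma 2(a) is conditional on the past. Steps 1 and 2 therefore apply unchanged. ∎

### B.2 Proof of Theorem 2

We show that the Gram matrices are scalar, take the trace of the balance law, and then control the loss through its hard-attention limit.

**Step 1. Preserve the symmetry.** Extend $O_A$ to act as $U$ on each block of columns. A symmetric matrix commuting with $U$ is scalar, because its eigenspaces are invariant. In particular, $m_{A,0}m_{A,0}^\top$ is scalar, and $UW_{A,0}=W_{A,0}O_A$.

Suppose $UW_A=W_AO_A$ for both $A$. Replacing $x_j$ by $O_Ax_j$ for $j\in I_A$ preserves the joint law of the tokens and $\varphi$. It leaves the scores unchanged and sends $g_j$ to $Ug_j$. Thus $U\bar G_A=\bar G_AO_A$, and $\Sigma_A$ is scalar. The relation $UX=XO_A$ therefore holds for the new noise block and, inductively, for $M_A$. So $H_A$ is scalar, and the relation holds for the next iterate. We may write
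$$
S_{A,n}=\sigma_{A,n}I,\qquad H_{A,n}=\mu_{A,n}I .
$$

**Step 2. Take the trace.** As long as the trajectory is regular at scales $\rho_t$, equations (2) and (3) with $\epsilon=0$ give
$$
|\sigma_{A,n+1}-\sigma_{A,n}-\lambda_n\eta^2|\le C\Big(\frac{\eta^2(\eta+\vartheta)}{\rho_n}+\frac{\eta\vartheta}{\rho_n^2}\Big).
$$
The hypotheses make this at most $\eta^2/2$. Regularity then propagates as in Section B.1. Summation proves (i).

**Step 3. Bound the change in the hard-attention loss.** If $\varsigma=0$, then $F$ is constant and (ii) is immediate. Otherwise, let constants depend on the task for the rest of the proof. The hypotheses give
$$
\sqrt\nu\le Cu_0,\qquad \sqrt\nu\le C\eta u_0^2. \tag{6}
$$
Write $f_n=f(W_n)$, and use Frobenius norms for gradients. For small $c_2$, each update segment is regular with constant $4\kappa$. Lemma 1(e) gives
$$
\|\nabla f_n-\nabla f_{n-j}\|\le C\eta(1+j)^3/\rho_n^2 .
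$$
Also $\|G_{A,t}\|\le C/\sqrt\nu$, by (1) and (6). The function $f$ depends only on $m_A$ and $S_A$, so the rows of $\nabla_Af_t$ lie in the span of the rows of $\Phi^\top$ and $W_{A,t}$. It follows that $\langle\nabla_Af_t,N_{A,t}\rangle=0$, and Lemma 1(e) yields
$$
\langle\nabla_Af_t,G_{A,t}\rangle=\|\nabla_Af_t\|^2+O(\rho_t^{-4}).
$$
Average over $t=n-j$ with the momentum weights. The powers of $1+j$ are summable against $\beta^j$, so
$$
\langle\nabla_Af_n,M_{A,n}\rangle\ge(1-\beta)\|\nabla_Af_n\|^2-C\Big(\frac{\eta}{\sqrt\nu\rho_n^2}+\frac{\eta}{\rho_n^3}+\frac1{\rho_n^4}\Big).
$$
Since $\mu_{A,n}\asymp\nu^{-1/2}$, Taylor's theorem and (6) give
$$
f_{n+1}-f_n\le-c\eta\sqrt\nu\,\|\nabla f_n\|^2+C\eta^2/\rho_n^2. \tag{7}
$$

**Step 4. Find a level that cannot be crossed.** The function $f$ is invariant under positive rescaling of either matrix and under rotations of its non-content columns. These operations move every iterate into the compact set
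$$
\mathcal C=\{W\in(\mathbb R^{d_h\times(p+d_h)})^2:S_Q=S_K=I\}.
$$
They preserve $\|W_A\|\,\|\nabla_Af\|$.

On pairs of full-row-rank matrices, $f$ is $C^\infty$, because it integrates a bounded function against a nondegenerate Gaussian density. Sard's theorem [18] states that the critical values of a $C^\infty$ real function on an open Euclidean set have measure zero. The values of $f$ at its critical points in $\mathcal C$ thus form a compact null set.

Choose a closed interval $\mathcal I\subset(f_0,f_0+\alpha/2)$ of positive length that avoids this set. By compactness, there is $a>0$ such that $f_n\in\mathcal I$ implies $\|\nabla f_n\|^2\ge a/\rho_n^2$. For small $c_\alpha$, equation (7) then gives $f_{n+1}\le f_n$ whenever $f_n\in\mathcal I$.

At any step, (6) and (7) bound the increase by $C\eta^2/u_0^2\le Cc_\alpha^2$, which we make smaller than the length of $\mathcal I$. Hence $f_n\le\max\mathcal I$ for all $n$. Finally,
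$$
|F(W_n)-f_n|\le C/u_0^2\le Cc_\alpha\le\alpha/4 .
$$
This proves (ii).

**Step 5. Treat Newton–Schulz.** This map applies $\psi_5$ to the singular values of $M/\|M\|_F$. If $MM^\top=\mu^2I$, it returns $\psi_5(d_h^{-1/2})M/\mu$. The factor is positive because $3.4445-4.7750y+2.0315y^2$ has no real root. The map is bounded, and it multiplies $M$ by a continuous function of $MM^\top$. The proof of Lemma 2 therefore applies, and the limiting trajectory is the one above with a rescaled learning rate. ∎

### B.3 Proof of Theorem 3

Take $\rho_t=\max(1,\eta,\vartheta,\|W_{Q,t}\|)$. By hypothesis and Lemma 2(b), the whole trajectory is regular for some finite $\kappa$. Equations (2) and (3) bound the increments of $S_{A,n}$, so $\|S_{A,n}\|=O(n)$.

Multiply (2) by $\hat H_{A,n}=H_{A,n}/\operatorname{tr}H_{A,n}$ and take the trace:
$$
\operatorname{tr}\big(\hat H_{A,n}(S_{A,n+1}-S_{A,n})\big)=\lambda_n\eta^2-\frac{2\eta\operatorname{tr}\bar Z_{A,n}}{\operatorname{tr}H_{A,n}}+O(\eta^2\varepsilon_n)\longrightarrow\lambda\eta^2 .
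$$
Since the increments are bounded, we may replace $\hat H_{A,n}$ by its limit. Averaging over $n$ finishes the proof. ∎

### B.4 Proof of Theorem 4

**Step 1. Determine the restoring force.** By Step 1 of Section B.2, $S_A=\rho_A^2I$ and $H_A=\mu_AI$. Put $r=\rho_Q\rho_K$. For the task (4),
$$
v=\frac\varsigma2\,\mathbb E\sum_{j,l}P_jP_l(P_j-P_l)(s_j-s_l),
$$
and every summand is nonnegative. Since $|P_j-P_l|\le|s_j-s_l|$, we have $v\le C\varsigma r^2$. Lemma 1(b) also gives $v\le C\varsigma/(1+r)$.

The near-tie event built in Step 3 of Section D.1 has probability at least $c/(1+r)$. On it, $P_1,P_2\ge1/(2T)$, $s_2-s_1\asymp r/(1+r)$, and $P_2-P_1\ge P_1(s_2-s_1)$. Combining these bounds gives
$$
v\asymp\varsigma r^2/(1+r)^3 .
$$

We have $\mu_A^2I=\Sigma_A/\nu+\bar G_A\bar G_A^\top$ and $\vartheta\le1$. Lemma 1 therefore yields $\mu_A\asymp\rho_{\bar A}/\sqrt{\nu(1+r)}$. The exact recursion is
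$$
\rho_A^2\longmapsto\rho_A^2+\eta^2-\mathcal R_A,\qquad \mathcal R_A=\frac{2\eta v}{d_h\mu_A}\asymp\frac{\eta\vartheta\,\rho_A^2\rho_{\bar A}}{(1+r)^{5/2}} .
$$

**Step 2. Construct an invariant box.** When both $\rho_A^2\le2u_0^2$, we have $\mathcal R_A\le C_3\eta\vartheta u_0\rho_A^2$ for some constant $C_3$. Put $\sigma_*=\eta/(C_3\vartheta u_0)$. For small $c_3$, we have $C_3\eta\vartheta u_0\le1$, $\sigma_*\le u_0^2$ and $\eta\le1$. We claim that the box $\rho_Q^2,\rho_K^2\in[\sigma_*,2u_0^2]$ is invariant.

The lower edge is preserved because the new value is at least
$$
(1-C_3\eta\vartheta u_0)\sigma_*+\eta^2=\sigma_* .
$$
If $\rho_A^2\le u_0^2$, the new value is at most $u_0^2+\eta^2\le2u_0^2$. If $\rho_A^2>u_0^2$, there are two cases:

- For $r\le1$, $\ \mathcal R_A\ge c\eta\vartheta u_0^2\sqrt{\sigma_*}\ge c\eta^2(\vartheta u_0^3/\eta)^{1/2}$.
- For $r>1$, $\ \mathcal R_A\ge c\eta\vartheta\rho_Ar^{-3/2}\ge c\eta\vartheta/u_0^2$.

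Both bounds exceed $\eta^2$ for small $c_3$, so $\rho_A$ does not increase. ∎

## C Proof of the Supporting Proposition

We derive an exact identity and then show that $H_t$ changes slowly. We suppress $A$.

**Step 1. Compare the scales and bound $H_t$ below.** Each update has norm at most $\eta\le\rho_t$. Regularity thus gives $\rho_s\le\kappa(1+|s-t|)\rho_t$. All resulting powers of the time lag are summable against the momentum weights. By Lemma 1(c),
$$
\|\Sigma_n-\Sigma_{n-j}\|\le C(1+j)^2\eta/\rho_n .
$$
Write $M_t=Y+(1-\beta)N_t$. Here $Y$ combines the $\bar G_s$ and the earlier $N_s$ with nonnegative coefficients of total at most two. Therefore
$$
H_t^2\succeq(1-\beta)^2\Sigma_t/\nu-5\epsilon I\succeq(c/\nu)I .
$$

**Step 2. Derive the exact identity.** The update gives $W_nM_{n-1}^\top=W_{n-1}M_{n-1}^\top-\eta H_{n-1}$. Iterating the momentum recursion,
$$
W_nM_n^\top=\bar Z_n-\eta\sum_{j=1}^n\beta^jH_{n-j}.
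$$
Since $H_n^{-1}M_n$ has orthonormal rows, expanding $W_{n+1}W_{n+1}^\top$ yields
$$
S_{n+1}-S_n=\eta^2\Big[I+\sum_{j=1}^n\beta^j\big(H_{n-j}H_n^{-1}+H_n^{-1}H_{n-j}\big)\Big]-\eta\big(\bar Z_nH_n^{-1}+H_n^{-1}\bar Z_n^\top\big). \tag{8}
$$
The bounds on $\bar Z_n$ in (3) follow from (1) and $\|W_tN_t^\top\|\le\epsilon$.

**Step 3. Show that $H_t$ changes slowly.** Split $M_t$ into the momentum averages of $N_s$ and of $\bar G_s$. The first has Gram matrix
$$
\frac{(1-\beta)^2}{\nu}\sum_{j=0}^t\beta^{2j}\Sigma_{t-j}+O(\epsilon),
$$
and the second has norm $O(\varsigma/\rho_t)$. With $a_t^2=(1-\beta)^2\sum_{j=0}^t\beta^{2j}$, we obtain
$$
\nu H_t^2=a_t^2\Sigma_t+O(\varepsilon_t).
$$
Together with Step 1, this proves $\sqrt\nu H_t\asymp I$.

The matrix square root is Lipschitz on matrices bounded below by $cI$. Hence
$$
\sqrt\nu H_{n-j}=a_{n-j}\Sigma_n^{1/2}+O\big((1+j)^2\varepsilon_n\big),\qquad
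H_{n-j}H_n^{-1}=\frac{a_{n-j}}{a_n}I+O\big((1+j)^2\varepsilon_n\big).
$$
Substitution into (8) proves (2), with $\lambda_n=1+2\sum_{j=1}^n\beta^ja_{n-j}/a_n$. The bounds on $\lambda_n$ follow from $1-\beta^{2(n-j+1)}\le a_{n-j}/a_n\le1$. ∎

## D Proofs of Supporting Lemmas

### D.1 Proof of Lemma 1

**Step 1. Bound the density.** Let $z$ collect the vectors $\hat q^h=q^h/\rho_Q$ and $\hat k_j^h=R_jk_j^h/\rho_K$, so that $s_j^h=\tau r\,\hat q^h\cdot\hat k_j^h$. Given $(\xi,\varphi)$, the vector $z$ is Gaussian with bounded mean and covariance between $\kappa^{-1}I$ and $\kappa I$. Its density is bounded below by a positive constant on each fixed ball, and above by $Ce^{-c|z|^2}$.

Keep the scales fixed and move $W$ in a direction $V$ with $\|V_A\|\le\rho_A$. The mean and covariance have bounded first and second derivatives. The first and second derivatives of the density are therefore also bounded by $Ce^{-c|z|^2}$.

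**Step 2. Prove the upper bounds.** Let $\gamma_h$ be the gap between the two largest scores of head $h$. Put $w(t)=(1+t)e^{-t}$, which is decreasing for $t\ge0$, and $\omega=\sum_hw(\gamma_h)$.

A key whose score lies $t$ below the top has $|\delta_j^h|\le2P_j^h\le2e^{-t}$. Also $\sum_j\delta_j^h=0$. Consequently,
$$
\sum_{h,j}|\delta_j^h|+\Big|\sum_{h,j}\delta_j^hs_j^h\Big|+|\varphi(P)-\varphi(P^{\rm hard})|\le C\omega, \tag{9}
$$
where $P^{\rm hard}$ selects the top key of each head. We claim that
$$
\int\omega\,e^{-c|z|^2}dz\le\frac C{1+r}. \tag{10}
$$
Indeed, $\omega\le\sum_h\sum_{j<l}w(|s_j^h-s_l^h|)$. Under the normalized Gaussian weight, given $\hat q^h$, each difference is Gaussian with standard deviation $\asymp r|\hat q^h|$. Its contribution is at most $\min\{1,C/(r|\hat q^h|)\}$. The function $1/|\hat q^h|$ is integrable because $d_h\ge2$, which proves (10). Polynomial factors in $|z|$ can be absorbed by decreasing $c$.

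For $j\in I_A$, (9) gives $|g_j|\le C\rho_{\bar A}|z|\omega$. With $\omega\le J$, this proves the upper bound in (a). Conditioning on $(\xi,\varphi,z)$ gives
$$
\bar G_A=\sum_{j\in I_A}\mathbb E\Big[g_j\big(\Phi\xi_j+W_A^\top S_A^{-1}(W_Ax_j-m_A\xi_j)\big)^\top\Big]. \tag{11}
$$
The vector in parentheses has norm at most $C(1+|z|)$. In $\bar G_A$ and $v$ we may replace $\varphi$ by $\bar\varphi$, which supplies the factor $\varsigma$. Equations (9)–(11) prove (b).

For (c) with $\varepsilon\le1/(2\sqrt\kappa)$, the segment from $W$ to $W'$ is regular with constant $4\kappa$. Differentiate the density along it and apply (10). For larger $\varepsilon$, use the upper bound in (a). Part (e) follows in the same way, using $|\varphi|\le1$ for $f$ and (9) for $F-f$.

For (d), the density bounds show that $\Pr(L_1^h\ge r)\ge c$ and that $L_j^h/r$ has exponential tails. Independence of the prompts and a union bound finish the argument.

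**Step 3. Prove the lower bound in (a).** Write $\hat q^h=|\hat q^h|e^h$ and $\hat k_j^h=t_j^he^h+y_j^h$, with $y_j^h\perp e^h$. Restrict to
$$
1\le|\hat q^h|\le2,\qquad |t_j^h|\le1,\qquad |y_j^h|\le1 .
$$
On this region, replace the density by its constant lower bound. The coefficients $\delta$ do not depend on the directions $e^h$ or on the $y_j^h$.

Fix $u\in\mathbb R^D$. For $A=Q$, integrate $(u\cdot g_0)^2$ over the centered variables $y_j^h$, and then over the $e^h$. For $A=K$, integrate $\sum_{j\ge1}(u\cdot g_j)^2$ over the independent centered directions $e^h$. The cross terms vanish. Using $d_h\ge2$ in the first case, both calculations give
$$
u^\top\Sigma_Au\ge c\rho_{\bar A}^2\sum_h|u^h|^2\int\mathbb E_\varphi|\delta^h|^2, \tag{12}
$$
where the remaining integral is over the radii and the $t$ variables.

Fix $h$ and put $\Lambda=\tau r|\hat q^h|$. Consider the near-tie event
$$
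\tfrac14\le t_1^h\le\tfrac12,\qquad \tfrac18\le(1+\Lambda)(t_2^h-t_1^h)\le\tfrac14,\qquad t_j^h\le0\quad(j\ge3).
$$
It has volume at least $c/(1+r)$. On it, key 2 is the top key and $s_2^h-s_1^h\le1/4$, so $P_1^h,P_2^h\ge1/(2T)$. Since
$$
\frac{\delta_1^h}{P_1^h}-\frac{\delta_2^h}{P_2^h}=\frac{\partial\varphi}{\partial P_1^h}-\frac{\partial\varphi}{\partial P_2^h},
$$
Assumption 2 gives $\mathbb E_\varphi|\delta^h|^2\ge c_\varphi/(8T^2)$ there. Substitution into (12) completes the proof. ∎

### D.2 Proof of Lemma 2

**Step 1. Bound the cross terms.** Put $n=\lfloor d^{1/10}\rfloor$ and $\epsilon=d^{-1/8}$. For $t\le n$, we have $\|W_{A,t}\|\le C'n$. Hence $\mathbb E|g_j|^4\le C'n^4$, $\|\bar G_t\|\le C'n$ and $\mathbb E\|N_t\|_F^2\le C'n^2$.

Let $Y$ have at most $D+p$ rows and be determined before batch $t$. Independence of the prompts gives
$$
\mathbb E\big[\|N_tY^\top\|_F^2\mid\text{past}\big]\le C'n^2\|Y\|^2/B .
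$$
Each cross term in the definition of $\epsilon$-orthogonality thus has second moment at most $C'n^4/d$.

**Step 2. Bound the noise Gram matrix.** Let $\Pi$ project onto the span of the rows of $\Phi^\top$ and $W_{A,t}$. Step 1 gives $\mathbb E\|N_t\Pi\|_F^2\le C'n^2/d$.

For $j\in I_A$, the vectors $(I-\Pi)x_j$ are standard Gaussian on the range of $I-\Pi$ and independent of all the $g_l$. Conditionally on the $g_l$, the matrix $N_t(I-\Pi)$ therefore has $d-\operatorname{rank}\Pi$ independent $N(0,\hat\Sigma/B)$ columns in an orthonormal basis of that range. Here $\hat\Sigma$ is the batch average of $\sum_{j\in I_A}g_jg_j^\top$.

We have $\mathbb E\|\hat\Sigma-\Sigma_t\|_F^2\le C'n^4/B$. Computing the variance of the column sum then gives
$$
\mathbb E\|N_t(I-\Pi)N_t^\top-\Sigma_t/\nu\|_F^2\le C'n^4/d .
$$
There are $O(n^2)$ conditions in total. By Markov's inequality, the probability that any fails is at most $C'n^6/(d\epsilon^2)\le C'd^{-3/20}$. This proves (a).

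**Step 3. Pass to the limit.** On the limiting trajectory, if both $S_{A,t}$ are positive definite, then $\Sigma_{A,t}\succ0$ by Lemma 1(a). Thus $H_{A,t}\succ0$, block $t$ of $W_{A,t+1}$ is invertible, and $S_{A,t+1}\succ0$.

For each $A$, consider the Gram matrix of the rows of $\Phi^\top,W_{A,0},N_{A,0},\dots,N_{A,t-1}$. By (11) and the update rule, $W_{A,t}$, $\bar G_{A,t}$ and $M_{A,t-1}$ are linear combinations of these rows. Their coefficients, and $\Sigma_{A,t}$, are continuous functions of the two Gram matrices near the limiting values.

By (a), appending $N_{A,t}$ adds off-diagonal blocks $o_{\mathbb P}(1)$ and a diagonal block $\Sigma_{A,t}/\nu+o_{\mathbb P}(1)$. This matches the limiting trajectory. Induction on $t$ proves (b). ∎
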